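\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{informal}{Theorem \ref*{thm:main} (informal)}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^{\star}}
\newcommand{\ps}{\pi^{\star}}
\newcommand{\as}{a^{\star}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\rh}{\widehat{\rho}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\Regbar}{\overline{\mathrm{Reg}}_T}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\tpol}{\theta^{\mathsf{pol}}}
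\newcommand{\tcsc}{\theta^{\mathsf{csc}}}
\newcommand{\Pcsc}{\Pi^{\mathsf{csc}}}
\newcommand{\AdaCB}{\textsf{AdaCB}}

\title{Instance-Dependent Regret for Contextual Bandits:\\ A Short Proof by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster, Rakhlin, Simchi-Levi, and Xu showed that one contextual bandit algorithm, \AdaCB, has near-minimax regret on every realizable instance, and polylogarithmic regret when there is a reward gap and the disagreement coefficient is bounded. Their analysis works in the space of all policies and requires two separate inductions. How much of this is needed? We prove the same theorem, for the same algorithm and parameters, from an elementary inequality at a single context: inverse gap weighting contracts the amount by which prediction errors exceed a fixed fraction of the true gaps. This one quantity controls both the regret and the probability of disagreement. Summing the contraction over epochs reduces the theorem to a quadratic inequality.
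\end{abstract}

\section{Introduction}

Why does a bandit algorithm built on least squares become faster on easy instances? The intuition comes from active learning. Accurate predictions shrink the set of contexts on which the best action is in doubt, and a smaller set is cheaper to explore. \citet{FRSX} turned this intuition into a theorem for arbitrary finite function classes. Their main upper bound (Theorem~2.1 of that paper) is the subject of this note.

The difficulty is that the predictor and the data depend on each other. Each predictor is accurate only on actions that its predecessor sampled often enough, and the learning rate that governs the sampling is itself random and need not be monotone. We handle this dependence with a single measure of error that contracts from one epoch to the next, whatever the learning rates are.

\subsection{Overview of Results}

\subsubsection{Contextual Bandit Setup}

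There are $T\ge2$ rounds and a set $\cA$ of $A$ actions. The pairs $(x_t,r_t)\in\cX\times[0,1]^{\cA}$ are i.i.d., with $x_t\sim\cD$. After seeing $x_t$, the learner picks $a_t$ and is told only $r_t(a_t)$. It knows a finite class $\cF$ of functions $\cX\times\cA\to[0,1]$ that contains the mean reward $\fs(x,a)=\E[r_t(a)\mid x_t=x]$.

Write $\pi_f(x)=\arg\max_a f(x,a)$, with a fixed rule for ties, and let $\Pi=\{\pi_f:f\in\cF\}$ and $\ps=\pi_{\fs}$. The regret and the gaps are
\[
\Reg=\sum_{t=1}^T\bigl(r_t(\ps(x_t))-r_t(a_t)\bigr),
\qquad
\Delta(x,a)=\fs(x,\ps(x))-\fs(x,a).
\]
An instance has \emph{uniform gap} $\Delta>0$ if $\Delta(x,a)\ge\Delta$ whenever $a\ne\ps(x)$.

\subsubsection{Disagreement-Based Guarantees}

For $\Pi'\subseteq\Pi$, let $\Dis(\Pi')$ be the set of contexts at which some member of $\Pi'$ differs from $\ps$. Consider the two neighborhoods
\[
\Pi_\eta=\{\pi\in\Pi:\PP_{\cD}(\pi(x)\ne\ps(x))\le\eta\},
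\qquad
\Pcsc_\eta=\{\pi\in\Pi:\E_{\cD}[\Delta(x,\pi(x))]\le\eta\}.
\]
The \emph{policy} and \emph{cost-sensitive} disagreement coefficients are
\[
\tpol(\eps)=\sup_{\eta\ge\eps}\frac{\PP_{\cD}(\Dis(\Pi_\eta))}{\eta},
\qquad
\tcsc(\eps)=\sup_{\eta\ge\eps}\frac{\PP_{\cD}(\Dis(\Pcsc_\eta))}{\eta}.
\]

\begin{informal}
Up to powers of $\log T$, the expected regret of \AdaCB{} is at most $\eps T+\tcsc(\eps)A\log|\cF|$ for every $\eps>0$. Under uniform gap $\Delta$, it is at most $\eps\Delta T+\tpol(\eps)A\log|\cF|/\Delta$.
\end{informal}

The algorithm and the theorem are due to \citet{FRSX}; our contribution is the proof. It uses none of their lemmas. Apart from the Markov, Cauchy--Schwarz, and AM--GM inequalities, its only outside ingredient is Hoeffding's lemma.

\subsection{Additional Notation}

We write $a\lesssim b$ when $a\le Cb$ for a numerical constant $C$. Throughout,
\[
M=\lceil\log_2T\rceil,\qquad L=\log(2|\cF|T^3),\qquad K=M^3AL .
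\]
Note that $1\le ML\le K$ and $\log(4MT)\le L$.

\subsection{Organization}

Section~\ref{sec:cb} gives the algorithm and the theorem, then compares our argument with earlier ones. Section~\ref{sec:discussion} records a by-product. The full proof is in the appendix: Appendix~\ref{app:tools} covers the routine probability, and Appendix~\ref{app:proof} contains the new argument.

\section{Contextual Bandits}\label{sec:cb}

\subsection{The Algorithm}

Fix a context $x$, a nonempty set $B\subseteq\cA$, a predictor $\fh$, and a rate $\gamma>0$. Let $\widehat a$ maximize $\fh(x,\cdot)$ over $B$. \emph{Inverse gap weighting} is the distribution $p$ on $B$ with
\begin{equation}\label{eq:igw}
p(a)=\frac{1}{|B|+\gamma\bigl(\fh(x,\widehat a)-\fh(x,a)\bigr)}\qquad(a\ne\widehat a).
\end{equation}
The remaining mass, which is at least $1/|B|$, goes to $\widehat a$.

Let $\tau_0=0$ and $\tau_m=2^m$ for $m\ge1$. Epoch $m\le M$ consists of the rounds in $(\tau_{m-1},\tau_m]$, and play stops at round $T$. The epoch has nominal length $n_m=\tau_m-\tau_{m-1}$ and midpoint $t_m=(\tau_{m-1}+\tau_m)/2$. By convention, $t_0=0$ and $n_0=1/2$. Define
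\[
\beta_m=16(M-m+1)L,\qquad
\mu_m=\frac{64\log(4MT)}{n_{m-1}},\qquad
\ell_t(f)=\sum_{i=1}^t\bigl(f(x_i,a_i)-r_i(a_i)\bigr)^2 .
\]
In epoch $m$, \AdaCB{} with \textsc{Option I} \citep[Algorithm~1]{FRSX} does the following.
\begin{enumerate}
\item \emph{Fit.} Choose $\fh_m\in\arg\min_{f\in\cF}\ell_{\tau_{m-1}}(f)$.
\item \emph{Eliminate.} Form the version space and the candidate action sets
\[
\cF_m=\Bigl\{f\in\cF:\ell_{t_{m-1}}(f)\le\min_{g\in\cF}\ell_{t_{m-1}}(g)+\beta_m\Bigr\},
\qquad
\cA_m(x)=\{\pi_f(x):f\in\cF_m\}.
\]
Let $D_m=\{x:|\cA_m(x)|>1\}$ be the set of undecided contexts.
\item \emph{Tune.} Let $\qh_m$ be the fraction of rounds $t\in(t_{m-1},\tau_{m-1}]$ with $x_t\in D_m$, with the convention $\qh_1=1$. Put $\rh_m=\qh_m+\mu_m$ and
\[
\gamma_m=\lambda_m\sqrt{\frac{An_{m-1}}{L}},
\qquad\text{where }\lambda_1=1\text{ and }\lambda_m=\frac{\rh_m}{\sqrt{\rh_{m-1}}}\text{ for }m\ge2 .
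\]
\item \emph{Play.} In each round, draw $a_t$ from $p_m(\cdot\mid x_t)$, the distribution \eqref{eq:igw} with $B=\cA_m(x_t)$, $\fh=\fh_m$, and $\gamma=\gamma_m$.
\end{enumerate}

\subsection{Main Result}

\begin{theorem}[{\citealp[Theorem~2.1]{FRSX}}]\label{thm:main}
On every instance and for every $\eps>0$, the algorithm above satisfies
\begin{equation}\label{eq:csc}
\E[\Reg]\lesssim\eps T+\tcsc(\eps)\cdot A\log(|\cF|T)\log^3T .
\end{equation}
If the instance has uniform gap $\Delta$, then for every $\eps>0$,
\begin{equation}\label{eq:pol}
\E[\Reg]\lesssim\eps\Delta T+\frac{\tpol(\eps)}{\Delta}\cdot A\log(|\cF|T)\log^3T .
\end{equation}
\end{theorem}

\begin{itemize}
\item This is the full original statement, with the powers of $\log T$ written out. Indeed, $\log(|\cF|T)\lesssim\log|\cF|\cdot\log T$ when $|\cF|\ge2$, and the regret vanishes when $|\cF|=1$. The factor multiplying $\tcsc$ has order $M^3AL$, as it does in the original proof.
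\item The algorithm is not given $\eps$, $\Delta$, or either coefficient. Since $\tcsc(\eps)\le1/\eps$, the bound \eqref{eq:csc} includes the worst-case rate $\sqrt{AT\log|\cF|}$ up to logarithmic factors.
\end{itemize}

\subsection{Discussion}

\subsubsection{Proof Techniques}

For a context $x$ and a set $B$ containing $\ps(x)$, define the \emph{offset error} of a predictor $f$ by
\begin{equation}\label{eq:offset}
u(f;x,B)=\max_{a\in B}\bigl\{3\,|f(x,a)-\fs(x,a)|-\Delta(x,a)\bigr\}\in[0,3].
\end{equation}
It tolerates large mistakes on actions with large gaps, which are the actions a good algorithm seldom samples. If $p$ is inverse gap weighting for $\fh$, one application of AM--GM shows that every $f$ satisfies
\[
u(f)\le\frac16\,u(\fh)+\frac{A}{4\gamma}+9\gamma\,\E_{a\sim p}\bigl[(f(x,a)-\fs(x,a))^2\bigr].
\]
This is Lemma~\ref{lem:contraction}. Two features make it sufficient. The factor $1/6$ does not depend on $\gamma$, so the inequality can be summed over epochs without comparing their rates. Also, $f$ is arbitrary, so the next predictor and the rest of the next version space are handled together.

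Let $U$ be the cumulative offset error of the version spaces, and let $Q$ be the cumulative probability of an undecided context. The contraction and the definition of $\tcsc$ give, respectively,
\[
\text{regret}+U\lesssim\sqrt{KQ}+K
\qquad\text{and}\qquad
Q\le\tcsc(\eps)\,(2\eps T+U).
\]
The theorem follows by substituting one into the other.

By comparison, the proof in \citet[Appendix~C]{FRSX} uses fifteen lemmas. It represents $p_m$ as a measure on $\cA^{\cX}$ and verifies two implicit optimization problems. It proves that $\gamma_m/\rh_m$ is monotone, and uses this in a two-sided induction comparing true and predicted policy regret. A further argument bounds the regret of the version space, and a second induction and a case analysis bring in $\tcsc$. The contraction and the substitution above replace all of these steps. What we keep are the preliminary facts on concentration and nested version spaces, which we reprove in Appendix~\ref{app:tools}.

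\subsubsection{Related Work}

Inverse gap weighting is due to \citet{AL}. \citet{FR20} analyzed it with online regression, using AM--GM to trade an exploration cost $A/\gamma$ against $\gamma$ times a squared error; see also \citet{FR23}. Our contraction uses the same trade, applied to a function other than the one that defines $p$.

The offline analysis originates with \citet{SX}, who adapted the two-sided regret induction of \citet{Monster}. \citet{XZ} extended it to linearly structured actions. The closest recent work is that of \citet{QZ}, who carry out the induction separately at each context for general action spaces. Thus the idea of arguing context by context is not ours, and \eqref{eq:compare} below is a pointwise form of the comparison used throughout this line of work. What we add is the offset error as a quantity that contracts for arbitrary rates and controls a whole version space. We know of no earlier proof of Theorem~\ref{thm:main} other than the original.

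The remaining ingredients are familiar. Appendix~\ref{app:tools} gives versions of estimates from \citet{Agarwal12}, \citet{COAL}, and \citet{RegCB,FRSX}. Bounding the undecided region through the radius of the version space is the basic step of disagreement-based active learning \citep{Hanneke}. Localizing by subtracting a penalty, and the word ``offset'', follow \citet{LRS}. The final substitution is a self-bounding argument of the kind used by \citet{WL} and \citet{ZS}.

\section{Discussion}\label{sec:discussion}

The proof uses the formula for $\lambda_m$, $m\ge2$, only through the two upper bounds in \eqref{eq:lambda}. The simpler choice $\lambda_m=\sqrt{\rh_m}$ satisfies both, so Theorem~\ref{thm:main} also holds for $\gamma_m=\sqrt{A\rh_mn_{m-1}/L}$. This is the usual worst-case rate, with the sample size replaced by an estimate of the number of undecided samples.

We have not revisited the other results of \citet{FRSX}, which concern value-based coefficients, lower bounds, and reinforcement learning. It would be interesting to know whether an offset error also contracts in episodic problems.

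\begin{thebibliography}{99}\small

\bibitem[Abe and Long(1999)]{AL}
N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.

\bibitem[Agarwal et~al.(2012)]{Agarwal12}
A.~Agarwal, M.~Dud\'ik, S.~Kale, J.~Langford, and R.~E. Schapire. Contextual bandit learning with predictable rewards. \emph{AISTATS}, 2012.

\bibitem[Agarwal et~al.(2014)]{Monster}
A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~E. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. \emph{ICML}, 2014.

\bibitem[Foster and Rakhlin(2020)]{FR20}
D.~J. Foster and A.~Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.

\bibitem[Foster and Rakhlin(2023)]{FR23}
D.~J. Foster and A.~Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

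\bibitem[Foster et~al.(2018)]{RegCB}
D.~J. Foster, A.~Agarwal, M.~Dud\'ik, H.~Luo, and R.~E. Schapire. Practical contextual bandits with regression oracles. \emph{ICML}, 2018.

\bibitem[Foster et~al.(2020)]{FRSX}
D.~J. Foster, A.~Rakhlin, D.~Simchi-Levi, and Y.~Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. arXiv:2010.03104, 2020.

\bibitem[Hanneke(2007)]{Hanneke}
S.~Hanneke. A bound on the label complexity of agnostic active learning. \emph{ICML}, 2007.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Krishnamurthy et~al.(2017)]{COAL}
A.~Krishnamurthy, A.~Agarwal, T.-K. Huang, H.~Daum\'e III, and J.~Langford. Active learning for cost-sensitive classification. \emph{ICML}, 2017.

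\bibitem[Liang et~al.(2015)]{LRS}
T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[Qin and Zhang(2026)]{QZ}
H.~Qin and C.~Zhang. Taming the monster every context: Complexity measure and unified framework for offline-oracle efficient contextual bandits. \emph{COLT}, PMLR 336:5399--5464, 2026. arXiv:2602.09456.

\bibitem[Simchi-Levi and Xu(2022)]{SX}
D.~Simchi-Levi and Y.~Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. \emph{Mathematics of Operations Research}, 2022. arXiv:2003.12699.

\bibitem[Wei and Luo(2018)]{WL}
C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

\bibitem[Xu and Zeevi(2020)]{XZ}
Y.~Xu and A.~Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

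\bibitem[Zimmert and Seldin(2021)]{ZS}
J.~Zimmert and Y.~Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.

\end{thebibliography}

\appendix

\section{Technical Tools}\label{app:tools}

Let $m(t)$ be the epoch containing round $t$, and write
\[
q_m=\PP_{\cD}(D_m),\qquad
\rho_m=q_m+\mu_m,\qquad
\|g\|_m^2=\E_{x\sim\cD,\,a\sim p_m(\cdot\mid x)}[g(x,a)^2],\qquad
S_t(f)=\ell_t(f)-\ell_t(\fs).
\]

\subsection{Concentration}

Hoeffding's lemma \citep{Hoeffding} states that $\E e^{z\xi}\le e^{z^2/8}$ for all real $z$ if $\xi$ has mean zero and takes values in an interval of length one. We also use the following consequence of Markov's inequality. For an adapted sequence $Y_1,\dots,Y_k$,
\begin{equation}\label{eq:markov}
\E[e^{Y_i}\mid\text{past}]\le1\text{ for all }i
\quad\Longrightarrow\quad
\PP\Bigl(\sum_iY_i>z\Bigr)\le e^{-z}.
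\end{equation}

\begin{lemma}\label{lem:conc}
There is an event $\cE$ of probability at least $1-1/T$ on which
\begin{align}
S_t(f)-S_s(f)&\ge\frac13\sum_{i=s+1}^t\|f-\fs\|_{m(i)}^2-L
&&\text{for all }f\in\cF,\ 0\le s\le t\le T,\label{eq:sq}\\
\rho_m/2&\le\rh_m\le2\rho_m
&&\text{for all }m\le M.\label{eq:rho}
\end{align}
\end{lemma}

\begin{proof}
We have $S_i(f)-S_{i-1}(f)=g^2-2g\xi$, where $g=(f-\fs)(x_i,a_i)$ and $\xi=r_i(a_i)-\fs(x_i,a_i)$. Apply Hoeffding's lemma given the past and $(x_i,a_i)$, and then use $e^{-y/2}\le1-y/3$ on $[0,1]$:
\[
\E[e^{2g\xi-g^2}\mid\text{past}]\le\E[e^{-g^2/2}\mid\text{past}]\le1-\tfrac13\|f-\fs\|_{m(i)}^2 .
\]
Hence \eqref{eq:markov} applies to $Y_i=\frac13\|f-\fs\|_{m(i)}^2+2g\xi-g^2$. By a union bound, \eqref{eq:sq} fails with probability at most $|\cF|T^2e^{-L}=1/(2T)$.

For $m=1$, \eqref{eq:rho} holds because $\mu_1\ge1$. For $m\ge2$, condition on the first $t_{m-1}$ rounds, which determine $D_m$. Then $\qh_m$ is the average of $n_{m-1}/2$ independent Bernoulli$(q_m)$ variables $b_i$. Since $\E e^{\pm b_i}=1+(e^{\pm1}-1)q_m$, \eqref{eq:markov} applies both to $b_i-2q_m$ and to $q_m/2-b_i$. With $z=\log(4MT)$, it gives
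\[
\qh_m\le2q_m+\mu_m/32
\qquad\text{and}\qquad
q_m/2\le\qh_m+\mu_m/32 .
\]
These imply \eqref{eq:rho}, and their total failure probability over all $m$ is at most $2Me^{-z}=1/(2T)$.
\end{proof}

\subsection{Version Spaces}

\begin{lemma}\label{lem:version}
On $\cE$, we have $\fs,\fh_m\in\cF_m$ for all $m\le M$. For $m<M$, we have $\cF_{m+1}\subseteq\cF_m$ and
\begin{equation}\label{eq:radius}
n_m\|f-\fs\|_m^2\le96ML\qquad\text{for all }f\in\cF_{m+1}.
\end{equation}
\end{lemma}

\begin{proof}
Let $X_t(f)=\ell_t(f)-\min_{g\in\cF}\ell_t(g)$, so that $\cF_m=\{f:X_{t_{m-1}}(f)\le\beta_m\}$. By \eqref{eq:sq} with $s=0$, we have $\min_gS_t(g)\in[-L,0]$, and so $S_t\le X_t\le S_t+L$. In particular, $X_t(\fs)\le L$, which gives $\fs\in\cF_m$. For $s\le t$, \eqref{eq:sq} also yields
\[
X_s(f)\le S_s(f)+L\le S_t(f)+2L\le X_t(f)+2L .
\]
This gives $\fh_m\in\cF_m$ because $X_{\tau_{m-1}}(\fh_m)=0$, and $\cF_{m+1}\subseteq\cF_m$ because $\beta_{m+1}+2L\le\beta_m$. Finally, $n_m/2$ of the first $t_m$ rounds belong to epoch $m$. So for $f\in\cF_{m+1}$, \eqref{eq:sq} implies
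\[
\tfrac16n_m\|f-\fs\|_m^2\le S_{t_m}(f)+L\le\beta_{m+1}+L\le16ML.\qedhere
\]
\end{proof}

\section{Proof of the Upper Bound}\label{app:proof}

\subsection{Analysis at a Single Context}

In this subsection we fix $x$ and a set $B$ containing $\as=\ps(x)$, and drop both from the notation. Thus $u(f)$ is the offset error \eqref{eq:offset}. Let $\Delta_f(a)=\max_{b\in B}f(b)-f(a)$ be the gap predicted by $f$.

\begin{lemma}[Contraction]\label{lem:contraction}
Let $p$ be the distribution \eqref{eq:igw} for $\fh\in\cF$ and $\gamma>0$. For every $f\in\cF$ and $a\in B$,
\begin{align}
\Delta(a)&\le u(f)+\tfrac32\Delta_f(a),\label{eq:greedy}\\
\E_{b\sim p}[\Delta(b)]&\le u(\fh)+\frac{3A}{2\gamma},\label{eq:play}\\
u(f)&\le\frac16\,u(\fh)+\frac{A}{4\gamma}+9\gamma\,\E_{b\sim p}\bigl[(f(b)-\fs(b))^2\bigr].\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
By definition, $|f(b)-\fs(b)|\le(u(f)+\Delta(b))/3$ for all $b\in B$. Since $\fs(b)=\fs(\as)-\Delta(b)$, every $f(b)$ is at most $\fs(\as)+u(f)/3$, while $f(\as)\ge\fs(\as)-u(f)/3$. So $\max_Bf$ is within $u(f)/3$ of $\fs(\as)$, and the triangle inequality gives
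\begin{equation}\label{eq:compare}
|\Delta_f(a)-\Delta(a)|\le\tfrac23u(f)+\tfrac13\Delta(a).
\end{equation}
Rearranging gives \eqref{eq:greedy}. To obtain \eqref{eq:play}, average \eqref{eq:greedy} for $\fh$ under $p$, and note that $p(a)\Delta_{\fh}(a)\le1/\gamma$ for each $a$.

For \eqref{eq:contract}, the definition of $p$ and \eqref{eq:compare} for $\fh$ show that every $a\in B$, including $\widehat a$, satisfies
\[
\frac{1}{4\gamma\,p(a)}\le\frac{A}{4\gamma}+\frac{\Delta_{\fh}(a)}{4}\le\frac{A}{4\gamma}+\frac{u(\fh)}{6}+\frac{\Delta(a)}{3}.
\]
By AM--GM,
\[
3\,|f(a)-\fs(a)|\le\frac{1}{4\gamma\,p(a)}+9\gamma\,p(a)\bigl(f(a)-\fs(a)\bigr)^2 .
\]
Combine the two displays, subtract $\Delta(a)$, and maximize over $a\in B$.
\end{proof}

\subsection{Summing over Epochs}

Work on $\cE$. By Lemma~\ref{lem:version}, the sets $\cA_m(x)$ contain $\ps(x)$, and both $\cA_m(x)$ and $D_m$ shrink as $m$ grows. Define
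\[
u_m(f)=\E_{x\sim\cD}\bigl[\I\{x\in D_m\}\,u(f;x,\cA_m(x))\bigr],
\qquad
\bar u_m=\max_{f\in\cF_m}u_m(f),
\]
and the totals
\[
U=\sum_{m=1}^Mn_m\bar u_m,\qquad
Q=\sum_{m=1}^Mn_mq_m,\qquad
\Gamma=\sum_{m=1}^M\Bigl(\frac{An_mq_m}{\gamma_m}+ML\gamma_m\Bigr).
\]
The conditional regret $\Regbar=\sum_{t=1}^T\E_{x\sim\cD,\,a\sim p_{m(t)}(\cdot\mid x)}[\Delta(x,a)]$ is defined on or off $\cE$. It is at most $T$ and has the same expectation as $\Reg$.

\begin{lemma}\label{lem:sum}
On $\cE$, we have $\Regbar+U\lesssim1+\Gamma$, and $Q\le\tcsc(\eps)\,(2\eps T+U)$ for every $\eps>0$.
\end{lemma}

\begin{proof}
Let $m<M$ and $f\in\cF_{m+1}$. The offset error is nonnegative and nondecreasing in $B$, so $u_{m+1}(f)\le u_m(f)$. Integrate \eqref{eq:contract} over $D_m$ with $B=\cA_m(x)$. Using $\fh_m\in\cF_m$ and \eqref{eq:radius}, and maximizing over $f$, we get
\[
\bar u_{m+1}\le\frac{\bar u_m}{6}+\frac{Aq_m}{4\gamma_m}+9\gamma_m\cdot\frac{96ML}{n_m}.
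\]
Multiply by $n_{m+1}\le2n_m$ and sum over $m$. Since $n_1\bar u_1\le6$, this gives $U\le6+U/3+1728\,\Gamma$, so $U\lesssim1+\Gamma$. Outside $D_m$ the algorithm plays $\ps(x)$. Integrating \eqref{eq:play} over $D_m$ and summing over rounds therefore gives $\Regbar\le U+\frac32\Gamma$.

For the second claim, let $f\in\cF_m$. The action $\pi_f(x)$ lies in $\cA_m(x)$ and has predicted gap zero, so \eqref{eq:greedy} gives $\E_{\cD}[\Delta(x,\pi_f(x))]\le\bar u_m$. Hence $D_m\subseteq\Dis(\Pcsc_{\eps+\bar u_m})$, and $q_m\le\tcsc(\eps)(\eps+\bar u_m)$. Multiply by $n_m$ and sum, using $\sum_mn_m=2^M\le2T$.
\end{proof}

\subsection{Proof of Theorem~\ref*{thm:main}}

Fix $\eps>0$ and write $\theta=\tcsc(\eps)$. Since $\cF_1=\cF$, the number $q_1=\PP_{\cD}(\Dis(\Pi))$ is deterministic. Outside $\Dis(\Pi)$, the algorithm and all policies in $\Pi$ agree with $\ps$. If $q_1<\eps$, it follows that $\E[\Reg]\le\eps T$, and \eqref{eq:csc} holds. Otherwise, we may take $\eta=q_1$ in the definition of $\theta$, and $\Pcsc_{q_1}=\Pi$ shows that $\theta\ge1$. So assume $\theta\ge1$, and work on $\cE$.

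\paragraph{Substituting the learning rate.}
Both $q_m$ and $\mu_m$ are nonincreasing, so $\rho_m$ is too. For $m\ge2$, \eqref{eq:rho} then gives
\begin{equation}\label{eq:lambda}
\lambda_m\le\frac{2\rho_m}{\sqrt{\rho_{m-1}/2}}\le3\sqrt{\rho_{m-1}}
\qquad\text{and}\qquad
\frac{q_m}{\lambda_m}\le2\sqrt{2\rho_{m-1}}\le3\sqrt{\rho_{m-1}} .
\end{equation}
The $m$th term of $\Gamma$ is therefore
\[
\Bigl(\frac{n_m}{n_{m-1}}\cdot\frac{q_m}{\lambda_m}+M\lambda_m\Bigr)\sqrt{ALn_{m-1}}
\le9M\sqrt{AL\,n_{m-1}\rho_{m-1}} ,
\]
and the first term is at most $4M\sqrt{AL}$. Since $n_m\mu_m\le256L$ for all $m$, we have $\sum_mn_m\rho_m\le Q+256ML$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gamma}
\Gamma\lesssim M\sqrt{AL}\cdot\sqrt{M(Q+ML)}\le\sqrt{KQ}+K .
\end{equation}

\paragraph{Incorporating the disagreement coefficient.}
Lemma~\ref{lem:sum} gives $Q\lesssim\theta(\eps T+1+\Gamma)$. Insert this into \eqref{eq:gamma} and use $\theta,K\ge1$. For a numerical constant $C$,
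\[
\Gamma\le C\sqrt{\theta K(\eps T+\Gamma)}+C\theta K
\le\frac{\eps T+\Gamma}{2}+\Bigl(\frac{C^2}{2}+C\Bigr)\theta K .
\]
All the rates $\gamma_m$ are positive, so $\Gamma$ is finite and we may rearrange. Thus $\Regbar\lesssim1+\Gamma\lesssim\eps T+\theta K$ on $\cE$. The complement of $\cE$ contributes at most $1\le\theta K$ to the expectation. Since $K\lesssim A\log(|\cF|T)\log^3T$, this proves \eqref{eq:csc}.

Under uniform gap $\Delta$, we have $\Pcsc_{\eta\Delta}\subseteq\Pi_\eta$ for every $\eta>0$, so $\tcsc(\eps\Delta)\le\tpol(\eps)/\Delta$. Applying \eqref{eq:csc} at scale $\eps\Delta$ proves \eqref{eq:pol}. \qed

\end{document}
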